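# Hilbert space geometry of a single Hamiltonian: when shortest paths cross the integrable point

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ensemble-averaged quantum metric of a diagonal random Hamiltonian with two GUE perturbations has a conical singularity at the integrable point. We ask what geometry a single realization has, and whether its shortest paths visit that point. We consider $N\times N$ Gaussian perturbations with adjustable imaginary and diagonal parts, at localized couplings $r\sim N^{(1-\gamma)/2}$ with $2<\gamma<4$. We prove that the rescaled distance between any two given points converges in probability, as $N\to\infty$, to the distance on a cone, whose angle we find in closed form. This includes the GOE, for which the ensemble average is infinite. The GUE and GOE give the same total angle $\sqrt2\pi$, but other ensembles give every value above $\pi$. In the limit, shortest paths avoid the integrable point if the angle is below $2\pi$, and cross it for an open set of endpoints if the angle is above $2\pi$. For real off-diagonal perturbations the cone degenerates into a tree. For $\gamma>4$ the metric is asymptotically constant and there is no cone.

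***Introduction.*** The quantum geometric tensor (QGT) turns the couplings of a Hamiltonian into a Riemannian space [1]. Averaged over eigenstates, it is the squared norm of the adiabatic gauge potential and a sensitive probe of chaos [2]. Its shortest paths are the deformations that rotate the eigenbasis least. Studies of spin chains found that the directions of smallest metric flow towards integrable regions, and argued that such regions generically attract these paths [3,4].

Sharipov *et al.* [5] examined the same geometry in a two-parameter Rosenzweig–Porter (RP) model [6]. They averaged the metric over the ensemble and found a cone of total angle $\sqrt2\pi$ at the integrable point, analytically for $N=2$ and numerically for large $N$. The averaged metric has since been studied for $\beta$-ensembles [7] and for the Russian Doll model [8]; the first version of Ref. [7] also treats its geodesics. Beyond the average, there are results on the distribution of the QGT at one point of parameter space [9–12] and on the typical fidelity susceptibility of the RP model [13].

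The two pictures are not easy to reconcile. On a cone of angle less than $2\pi$, no shortest path passes through the apex, so the integrable point of Ref. [5] repels these paths. It is also unclear whether any individual Hamiltonian has this shape. For one realization the metric is smooth at the origin, and for GOE perturbations the average does not exist [9,13]. One-point statistics cannot decide the matter, since a shortest path may exploit atypical regions.

In this Letter, we determine the large-$N$ distance function of a single realization in the localized phase. The cone is present in a typical sample, but its angle depends on the perturbation. As the angle passes through $2\pi$, the integrable point changes from repelling shortest paths to attracting them. To our knowledge, neither the single-sample limit nor this transition has been obtained before. The proofs are given in the Supplemental Material.

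***Quantum Geometric Tensor of a Single Sample.*** Consider

$$H=\Lambda_0+\frac{r}{\sqrt{2N}}\left(\cos\phi\,X^x+\sin\phi\,X^y\right),\tag{1}$$

where $\Lambda_0=\mathrm{diag}(a_1,\dots,a_N)$ has independent standard normal entries. The Hermitian matrices $X^x,X^y$ are independent of each other and of $\Lambda_0$. Each has entries

$$X_{kl}=\xi_{kl}+i\tau\xi'_{kl}\quad(k<l),\qquad X_{kk}=\sqrt{2\kappa}\,\xi_{kk},\tag{2}$$

with independent standard normal $\xi,\xi'$. The fixed parameter $\tau\in[0,1]$ breaks time-reversal symmetry, as in Ref. [14], and the fixed parameter $\kappa\ge0$ sets the diagonal variance. The choice $\tau=\kappa=1$ is the model of Ref. [5].

We average the metric over eigenstates, but not over the ensemble:

$$G_{\alpha\beta}=\frac1N\sum_{i\ne j}\frac{\langle i|\partial_\alpha H|j\rangle\langle j|\partial_\beta H|i\rangle}{(E_i-E_j)^2}.\tag{3}$$

Let $d_N(P,P')$ be the infimum of the $G$-lengths of piecewise smooth paths from $P$ to $P'$ along which the spectrum is simple. We label points by $P=(t,\phi)$, where

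$$r=t^2N^{(1-\gamma)/2}.\tag{4}$$

The localized phase is $\gamma>2$, and the integrable point is $t=0$.

***Geometry of the Localized Phase.*** For $\tau>0$, introduce the complete elliptic integrals

$$\mathsf K=\int_0^{\pi/2}\frac{d\vartheta}{\sqrt{\cos^2\vartheta+\tau^2\sin^2\vartheta}},\qquad \mathsf E=\int_0^{\pi/2}\sqrt{\cos^2\vartheta+\tau^2\sin^2\vartheta}\;d\vartheta,$$

and set

$$(A,B)=\begin{cases}\big(\mathsf E+\kappa\mathsf K,\ \ \mathsf E+(1+\tau^2+\kappa)\mathsf K\big),&\tau>0,\\[2pt] \frac{4-\gamma}{4}\log N\cdot(\kappa,\ 1+\kappa),&\tau=0,\ \kappa>0,\\[2pt] (1,\ \infty),&\tau=\kappa=0.\end{cases}\tag{5}$$

The effective line element will be

$$ds^2=\frac{\sqrt N}{8}\left(A\,\frac{dr^2}{r}+B\,r\,d\phi^2\right)=D_N^2\left(dt^2+\alpha^2t^2d\phi^2\right),\tag{6}$$

with $D_N^2=\tfrac12AN^{1-\gamma/2}$ and $\alpha^2=B/4A$. This is a cone of total angle $2\pi\alpha$. With the convention $\mathsf E/\mathsf K=0$ at $\tau=0$, all three cases give

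$$\boxed{\ \alpha^2=\frac14\left(1+\frac{1+\tau^2}{\kappa+\mathsf E/\mathsf K}\right).\ }\tag{7}$$

If the polar angles of two points differ by $\chi\in[0,\pi]$, their distance on the cone is

$$d_\alpha(P,P')=\sqrt{t^2+t'^2-2tt'\cos\min(\alpha\chi,\pi)},\tag{8}$$

where $\infty\cdot0=0$.

**Theorem 1.** *Fix $2<\gamma<4$, $\tau\in[0,1]$, $\kappa\ge0$, and points $P,P'$ with $t,t'\ge0$. As $N\to\infty$,*

$$d_N(P,P')/D_N\to d_\alpha(P,P')\quad\text{in probability}.$$

*The length of the circle with fixed $t>0$, divided by $D_N$, tends in probability to $2\pi\alpha t$.*

The main cases are the following.

| Perturbation | $(\tau,\kappa)$ | $\alpha^2$ |
|---|---|---|
| GUE | $(1,1)$ | $1/2$ |
| GOE | $(0,1)$ | $1/2$ |
| complex, off-diagonal | $(1,0)$ | $3/4$ |
| real, general diagonal | $(0,\kappa)$ | $(1+\kappa)/4\kappa$ |
| real, off-diagonal | $(0,0)$ | $\infty$ |

For the GUE we obtain the cone of Ref. [5], now for a single sample and with the prefactor $\pi\sqrt N/8$. For the GOE the divergent average is replaced by the same cone, enlarged by a factor of order $\sqrt{\log N}$. The angle is nevertheless not universal, since $\alpha$ takes every value in $(1/2,\infty]$.

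The origin of Eq. (7) can be understood by counting resonant pairs, in the spirit of Ref. [15]. There are about $N^{2-\gamma/2}$ of them, and each behaves as a spin in a magnetic field. For real matrices the transverse field is a single real number, which must vanish twice as $\phi$ goes around the circle. The resulting sharp avoided crossings make angular motion expensive. Along a ray the transverse field never changes sign, and to leading order only the diagonal entries can drive a pair through a sharp avoided crossing. Reducing $\kappa$ therefore makes the rays cheap compared with the circles.

The cone needs many resonances, and the upper limit on $\gamma$ is sharp.

**Proposition 2.** *Fix $\gamma>4$, $\tau\in[0,1]$, $\kappa\ge0$ and $T,\eta>0$. With probability tending to one, the quadratic form $G$, in the Cartesian coordinates $(r\cos\phi,r\sin\phi)$, lies between $(1-\eta)G(0)$ and $(1+\eta)G(0)$ throughout the disc $t\le T$.*

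Thus a single sample has an innermost flat regime, which lies inside the three regimes identified in Ref. [5].

***Shortest Paths and the Integrable Point.*** The same estimates locate the optimal paths.

**Theorem 3.** *In the setting of Theorem 1, let $t,t'>0$. Take any paths from $P$ to $P'$, possibly depending on the sample, of length at most $d_N(P,P')+o(D_N)$. Let $t_{\min}$ be the smallest radial coordinate on the path.*

1. *If $\alpha\chi\ge\pi$, then $t_{\min}\to0$ in probability.*
2. *If $\alpha\chi<\pi$, there is $c>0$ such that $t_{\min}>c$ with probability tending to one.*

The first alternative holds on an open set of endpoints exactly when $\alpha>1$, that is, when

$$\kappa<\frac{1+\tau^2}{3}-\frac{\mathsf E}{\mathsf K}.\tag{9}$$

A fraction $1-1/\alpha$ of all pairs of directions is then joined through the integrable point. Such a cone has an angle excess, so it cannot be embedded in Euclidean three-space as a surface of revolution.

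For real perturbations, Eq. (9) says that the diagonal variance is less than one third of its GOE value. Since $\mathsf E/\mathsf K\ge\tau^2$, the condition fails for every $\tau$ when $\kappa\ge1/3$. For $\kappa=0$, numerical evaluation of Eq. (9) puts the threshold at $\tau\approx0.2$.

At $\tau=\kappa=0$ the limiting distance between points on different rays is $t+t'$. The parameter plane becomes a tree whose only branch point is the integrable point. The cheapest way to pass between two non-proportional perturbations is then, asymptotically, to switch the first off and the second on.

In the metric (6) the radial direction is always the soft one, because $B>A$. Flow lines of the kind introduced in Refs. [3,4] therefore point at the integrable point for every ensemble. Attraction of the shortest paths requires the stronger anisotropy $B>4A$.

***Conclusions and Outlook.*** For $2<\gamma<4$, one realization of the Gaussian model (1) has a deterministic limiting geometry, with the cone angle (7). The integrable point repels shortest paths for both invariant ensembles. It attracts them for nearly real perturbations with weak diagonal entries.

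Our convergence statements concern fixed endpoints. They give no rates and say nothing about the curvature of a sample. We have not treated $\gamma\le2$ or $\gamma=4$. It would be interesting to know whether the tree survives for local Hamiltonians, where real off-diagonal perturbations such as hopping or a transverse field are common.

---

# Supplemental Material

## Appendix A: Localization of the eigenvectors

### 1. Notation

Fix $2<\gamma<4$, $\tau$ and $\kappa$, and let $N$ be large. Put

$$\sigma_0=N^{-\gamma/2},\quad \epsilon=\frac{\gamma-2}{4},\quad b=N^{-1-\epsilon},\quad m=\lceil 2/\epsilon\rceil,\quad \delta=\frac{\min(\epsilon,\,2-\gamma/2)}{10},$$

$$\ell=\log N,\qquad L=\ell^3,\qquad \rho=e^{-\sqrt\ell}.$$

Constants $c,C>0$ depend only on $\gamma,\tau,\kappa$. The symbol $\lesssim$ denotes an inequality up to a factor $C\ell^C$. Note that $\rho\,\ell^C\to0$ and $1/\rho=N^{o(1)}$.

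At the point $(r,\phi)$ write

$$\sigma=\frac r{\sqrt{2N}},\quad R=N^2\sigma,\quad v=\sigma\ell,\quad X=\cos\phi\,X^x+\sin\phi\,X^y,\quad Y=\cos\phi\,X^y-\sin\phi\,X^x.$$

Then $H=\Lambda_0+\sigma X$, and $X,Y$ are independent with the law (2). In Appendices A and B we assume only $0<\sigma\le\sigma_0/\rho$, so that $\sigma/b\le N^{-\epsilon+o(1)}$.

Let $E_k$ be the eigenvalue that has the same rank as $a_k$, with eigenvector $|k\rangle$. The derivative of $H$ along $\cos\theta\,r\partial_r+\sin\theta\,\partial_\phi$ is $\sigma W$, where $W=\cos\theta\,X+\sin\theta\,Y$. The squared $G$-length of this tangent vector is $q/2N$, where

$$q=\sum_{p=\{i,j\}}\frac{w_p}{g_p^2},\qquad w_p=|\langle i|W|j\rangle|^2,\qquad g_p=\frac{|E_i-E_j|}{2\sigma}.\tag{A1}$$

Call a pair $\{i,j\}$ *close* if $|a_i-a_j|\le L\sigma$, and *far* otherwise. Call it *isolated* if $|a_i-a_j|\le b$ and every other $a_k$ is farther than $b$ from both $a_i$ and $a_j$. Isolated pairs are disjoint.

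### 2. The good event

Let $\Omega$ be the event that the following hold.

- (a) $|a_k|\le\ell$ and $|X^x_{kl}|^2+|X^y_{kl}|^2\le\ell^2$ for all $k,l$.
- (b) No interval of length $b$ contains more than $m$ of the $a_k$.
- (c) For every interval $I\subset[-\sigma_0N^\delta,\sigma_0N^\delta]$, the number of isolated pairs $i<j$ with $a_i-a_j\in I$ differs from $N^2|I|/(4\sqrt\pi)$ by at most $N^{2-\delta}\sigma_0$.

We claim that $\mathbb P(\Omega)\to1$. Gaussian tails give (a), and (b) fails with probability at most $N(Nb)^m\le1/N$.

For (c), first count all pairs, isolated or not. The count has mean $N^2|I|(1+O(1/N))/(4\sqrt\pi)$ and variance at most $C(N^2|I|+N^3|I|^2)\le CN^{2+\delta}\sigma_0$. Apply Chebyshev's inequality, with deviation $N^{2-\delta}\sigma_0/10$, to the $O(N^{3\delta})$ intervals joining $0$ to a grid of mesh $\sigma_0N^{-2\delta}$. The total failure probability is $O(N^{6\delta}/N^2\sigma_0)=o(1)$, and monotonicity extends the bound to all $I$. The non-isolated pairs in the whole range have mean number $O(N^{2+\delta-\epsilon}\sigma_0)$, which is negligible by Markov's inequality.

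### 3. Eigenvectors

On $\Omega$, all entries of $X$, $Y$ and $W$ have modulus at most $\ell$. By (b), the $j$th of the $a_k$ on either side of an energy $E$ lies at distance at least $b\lfloor(j-1)/m\rfloor$ from it. Hence

$$\Sigma(E,d):=\sum_{k:\,|a_k-E|>d}\frac1{|a_k-E|}\le\frac{2m}d+\frac{C\ell}{b}.\tag{A2}$$

**Lemma A.** *On $\Omega$, every normalized eigenvector satisfies $\|\psi\|_1\le2\sqrt m$, and $|E_k-a_k|\le16m^2v$. In particular $w_p\le C\ell^2$.*

*Proof.* The eigenvalue equation gives

$$|a_k-E|\,|\psi_k|\le v\|\psi\|_1.\tag{A3}$$

For $d=8mv$ we have $v\Sigma(E,d)\le1/2$. So the indices with $|a_k-E|>d$ carry at most half of $\|\psi\|_1$. The remaining indices form a nonempty set of size at most $m$, which proves the norm bound.

It also follows that the spectrum lies in $\bigcup_k[a_k-d,a_k+d]$. This remains true when $\sigma$ is decreased to zero with $d$ fixed. By continuity, $E_k$ stays in the component containing $a_k$. By (b), that component has length at most $2md$. ∎

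For far pairs, Lemma A gives $g_p\ge|a_i-a_j|/4\sigma$. Since $a_i-a_j$ has bounded density,

$$\mathbb E\,1_\Omega\sum_{p\ \rm far}\frac{w_p}{g_p^2}\le C\ell^2\,\frac{N^2\sigma^2}{L\sigma}=\frac{CR}{\ell}.\tag{A4}$$

The mean number of close pairs is $\lesssim R$. The mean number of close non-isolated pairs is $\lesssim N^{-\epsilon}R$.

## Appendix B: Small gaps

Let $\beta=1$ if $\tau=0$, and $\beta=2$ otherwise. The next estimate adapts Minami's Schur-complement argument [16] so that it retains level repulsion.

**Lemma B.** *For $0<s\le1$,*

$$\mathbb E\,1_\Omega\,\#\{p:g_p\le s\}\lesssim Rs^{1+\beta}.$$

*If only non-isolated pairs are counted, the bound gains a factor $N^{-\epsilon}$.*

*Proof.* Fix $E$. Suppose that $\Omega$ holds and that two eigenvalues lie within $2s\sigma$ of $E$. Let $J=\{k:|a_k-E|\le L\sigma\}$. By Lemma A, $J$ contains the indices of all eigenvalues in this window, and $2\le|J|\le m$.

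We have $v\Sigma(E,L\sigma)=o(1)$. A Neumann series therefore shows that $H_{J^cJ^c}-E$ is invertible and that the rows of

$$T=H_{JJ^c}(H_{J^cJ^c}-E)^{-1}$$

have $\ell^1$ norm $o(1)$. The Schur complement $M=H_{JJ}-E-TH_{J^cJ}$ thus has norm at most $2L\sigma$. For every vector $\psi$,

$$M\psi_J=[(H-E)\psi]_J-T[(H-E)\psi]_{J^c}.$$

By (A3), the two eigenvectors have norm $o(1)$ on $J^c$. Applying the identity to their span shows that $M/\sigma$ has two eigenvalues in $[-Cs,Cs]$.

Now fix an index set $J$ of size $n$, and condition on all random variables outside the block $J\times J$. Then $M/\sigma$ is a translate of $H_{JJ}/\sigma$. Its density is at most $C\sigma^n$, because each diagonal entry contains $a_k/\sigma$. This density is on real symmetric matrices if $\beta=1$ and on Hermitian matrices if $\beta=2$.

In eigenvalue coordinates, Lebesgue measure has the Jacobian $\prod_{i<j}|\lambda_i-\lambda_j|^\beta$ [17]. The matrices of norm at most $2L$ with two eigenvalues in $[-Cs,Cs]$ therefore have volume $\lesssim s^{2+\beta}$. Summing over $J$, the probability of our event is

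$$\lesssim\sum_{n=2}^m(N\sigma)^ns^{2+\beta}\lesssim R\sigma s^{2+\beta}.$$

The terms with $n\ge3$ have an extra factor $N\sigma\le N^{-\epsilon}$. If $n=2$ and the pair is not isolated, some $a_k$ with $k\notin J$ lies within $2b$ of $E$. This condition involves only the conditioned variables and has probability $O(Nb)=O(N^{-\epsilon})$.

Finally, integrate over $|E|\le2\ell$. A pair with $g_p\le s$ lies in the window for a set of $E$ of measure at least $2s\sigma$, and each window contains at most $m^2$ pairs. ∎

Dyadic summation, together with (A4), gives

$$\mathbb E\,1_\Omega\sum_{g_p\le s}\frac{\sqrt{w_p}}{g_p}\lesssim Rs,\qquad \mathbb E\,1_\Omega\sum_{g_p>s}\frac{w_p}{g_p^2}\lesssim R\left(1+\log\frac1s\right).\tag{B1}$$

Taking $s=\min(1,R^{-1/2})$ yields the rough bound

$$\mathbb E\,1_\Omega\sqrt q\lesssim\sqrt R\qquad(0<\sigma\le\sigma_0/\rho).\tag{B2}$$

On $\Omega$, a fixed piecewise smooth curve in this disc almost surely meets no level crossing. Indeed, a crossing forces a gap $O(s)$ at one of $O(1/s)$ points of the curve. At fixed $N$ and away from the origin, this has probability $O(s)$. Near the origin the spectrum is simple because the $a_k$ are distinct.

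## Appendix C: Isolated resonances

In Appendices C–E we assume $\rho\sigma_0\le\sigma\le\sigma_0/\rho$, so that $R=N^{2-\gamma/2+o(1)}$. All estimates are uniform in $(\sigma,\phi,\theta)$. We say that a statement holds *with overwhelming probability* if the probability that $\Omega$ holds and the statement fails is smaller than every power of $1/N$.

### 1. Reduction to two levels

Let $p=\{i<j\}$ be close and isolated. Expand the $2\times2$ blocks of $X,Y,W$ on $p$ in Pauli matrices, with coefficient vectors $\mathbf x,\mathbf y,\mathbf u$. Then $\mathbf x$ and $\mathbf y$ are independent copies of $(\xi,\tau\xi',\sqrt\kappa\,\xi'')$, and $\mathbf u=\cos\theta\,\mathbf x+\sin\theta\,\mathbf y$. The block of $H/\sigma$ has coefficient vector

$$\mathbf n=\mathbf x+\zeta_p\mathbf e_3,\qquad \zeta_p=(a_i-a_j)/2\sigma.$$

Let $\mathbf u^\perp$ be the component of $\mathbf u$ orthogonal to $\mathbf n$.

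**Lemma C1.** *On $\Omega$, $g_p=|\mathbf n|+O(N^{-\epsilon/2})$. If $|\mathbf n|\ge N^{-\epsilon/4}$, then also $w_p=|\mathbf u^\perp|^2+O(N^{-\epsilon/2})$. If $\kappa=0$ and $\theta=0$, then $\sqrt{w_p}\le g_p+O(N^{-\epsilon/2})$ for every value of $\mathbf n$.*

*Proof.* By (A2) and (A3), the vectors $|i\rangle$ and $|j\rangle$ have $\ell^1$ norm at most $N^{-\epsilon+o(1)}$ outside $p$. Their restrictions to $p$ thus form a matrix within $N^{-\epsilon+o(1)}$ of a unitary matrix $U$. Restrict the eigenvalue equations to $p$, and use $\|H_{pp}-a_i\|\le2L\sigma$. This gives

$$U^\dagger H_{pp}U=\mathrm{diag}(E_i,E_j)+O(\sigma N^{-\epsilon+o(1)}),$$

which proves the first claim.

Up to phases, the columns of $U$ lie within $N^{-\epsilon+o(1)}/|\mathbf n|$ of the eigenvectors of $H_{pp}$. Between the latter, the squared matrix element of $W_{pp}$ is $|\mathbf u^\perp|^2$. This proves the second claim. For the third, note that $\|X_{pp}\|=|X_{ij}|\le|\mathbf n|$ when $\kappa=0$. ∎

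### 2. Summation over the pairs

Let $\sum'$ run over the close isolated pairs. Put $\nu=R/(2\sqrt\pi)$ and

$$k_>(g)=g^{-2}1_{g>\rho},\qquad k_<(g)=\rho^{-2}1_{g\le\rho},\qquad I_\gtrless=\int_{-L/2}^{L/2}\big\langle|\mathbf u^\perp|^2k_\gtrless(|\mathbf n|)\big\rangle\,d\zeta.$$

The brackets denote the average over $\mathbf x$ and $\mathbf y$.

**Lemma C2.** *With overwhelming probability, $\sum' w_p\,k_\gtrless(g_p)=\nu\,[I_\gtrless+O(N^{-c})]$.*

*Proof.* Given $\Lambda_0$, the vectors $(\mathbf x,\mathbf y)$ of different isolated pairs are independent and identically distributed. By (c), the number of $\zeta_p$ in any interval $I\subset[-L/2,L/2]$ is $\nu(|I|+O(N^{-\delta}/\rho))$.

Let $f(\zeta,\mathbf x,\mathbf y)$ have supremum $N^{o(1)}$ and total variation $N^{o(1)}$ in $\zeta$. Integration by parts shows that the conditional mean of $\sum'f$ is $\nu[\int\langle f\rangle\,d\zeta+O(N^{-\delta/2})]$. By Hoeffding's inequality, a deviation of size $\nu N^{-\delta}$ has probability at most $2\exp(-\nu N^{-2\delta-o(1)})$. This is overwhelmingly small because $\nu\ge N^{10\delta-o(1)}$.

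Apply this first to $f=|\mathbf u^\perp|^2k_\gtrless(|\mathbf n|)1_{|\mathbf u|\le2\ell}$, which has a bounded number of monotone pieces in $\zeta$. The cutoff on $\mathbf u$ is inactive on $\Omega$ and changes the integral negligibly.

Apply it next to the indicator of the exceptional set where $|\mathbf n|\le N^{-\epsilon/4}$ or $\big||\mathbf n|-\rho\big|\le N^{-\epsilon/3}$. This set meets every line in length $O(N^{-\epsilon/6})$. So there are $O(\nu N^{-c})$ exceptional pairs, and each contributes at most $N^{o(1)}$. For each of the other $O(\nu L)$ pairs, Lemma C1 replaces $f$ by $w_pk_\gtrless(g_p)$ with an error $N^{-\epsilon/2+o(1)}$. ∎

### 3. Calculation of the components

Since $\mathbf y$ is centered and independent of $\mathbf x$, there is no mixed term:

$$I_>=\sqrt{\pi/2}\,\big(A_N\cos^2\theta+B_N\sin^2\theta\big).$$

The coefficients increase with $N$ to their values without cutoffs. To find these, write $\mathbf x=(z,x_3)$ and $\mathbf u=(u',u_3)$ with $z,u'\in\mathbb R^2$. Elementary integration gives

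$$\int_{\mathbb R}\frac{|\mathbf u^\perp|^2}{|\mathbf n|^2}\,d\zeta=\frac\pi{|z|}\left[|u'|^2-\frac{(z\cdot u')^2}{2|z|^2}+\frac{u_3^2}{2}\right].\tag{C1}$$

Let $\tau>0$. Polar coordinates in $(\xi,\xi')$ give $\langle|z|\rangle=\sqrt{2/\pi}\,\mathsf E$ and $\langle|z|^{-1}\rangle=\sqrt{2/\pi}\,\mathsf K$. For $\mathbf u=\mathbf x$, the average of (C1) is therefore $\sqrt{\pi/2}\,(\mathsf E+\kappa\mathsf K)$. For $\mathbf u=\mathbf y$ it is

$$\pi\left\langle\frac{1+\tau^2+\kappa/2}{|z|}-\frac{\xi^2+\tau^4\xi'^2}{2|z|^3}\right\rangle.$$

Homogeneity and Gaussian integration by parts give

$$\langle|z|\rangle=\big\langle(\partial_\xi^2+\partial_{\xi'}^2)|z|\big\rangle=\left\langle\frac{1+\tau^2}{|z|}-\frac{\xi^2+\tau^4\xi'^2}{|z|^3}\right\rangle.$$

So the average for $\mathbf u=\mathbf y$ equals $\sqrt{\pi/2}\,[\mathsf E+(1+\tau^2+\kappa)\mathsf K]$. Hence $(A_N,B_N)\to(A,B)$.

For $\tau=\kappa=0$ we have $|z|=|\xi|$. Then (C1) gives $A_N\to1$ and $B_N\to\infty$, because $\langle|\xi|^{-1}\rangle=\infty$.

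For $\tau=0<\kappa$ we have

$$I_>\le C\left\langle\frac{|\mathbf u|^2}{\max(|\xi|,\rho)}\right\rangle=O(\sqrt\ell).$$

In this case $\mathbf n$ lies in a plane, and the disc $|\mathbf n|\le\rho$ has weight $(1+o(1))\pi\rho^2/\sqrt{2\pi}$. On this disc the direction of $\mathbf n$ is asymptotically uniform and independent of $x_3$ and $\mathbf y$, while $\xi\to0$. Therefore

$$I_<=\tfrac12\sqrt{\pi/2}\,\big[\kappa\cos^2\theta+(1+\kappa)\sin^2\theta\big]+o(1).\tag{C2}$$

## Appendix D: The logarithm for real perturbations

Let $\tau=0<\kappa$. The metric is now dominated by gaps far below $\rho$, which can be smaller than the error in Lemma C1. We treat them by varying the eigenvalues at fixed eigenvectors.

Let $S$ be the set of close isolated pairs with $g_p\le\rho$. Let $\mathcal F$ be the $\sigma$-field generated by $\Lambda_0$, $Y$, the eigenprojectors, the set $S$, the mean energy of each pair in $S$, and all remaining eigenvalues. The weights $w_p$ are $\mathcal F$-measurable, because

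$$\sigma\langle i|X|j\rangle=-\langle i|\Lambda_0|j\rangle\qquad(i\ne j).$$

Put $\Omega^*=\{\mathbb P(\Omega\mid\mathcal F)>0\}$. This event is $\mathcal F$-measurable and contains $\Omega$ up to a null set. On it we still have $w_p\le C\ell^2$.

**Lemma D.** *On $\Omega^*$, the density of $g_p$ for $p\in S$, given $\mathcal F$ and all other gaps in $S$, is $(1+O(\ell\rho))\,2g/\rho^2$ on $(0,\rho]$.*

*Proof.* Some configuration compatible with $\mathcal F$ lies in $\Omega$. In it, every pair of $S$ is at distance at least $b/2$ from the other levels. Varying the gaps within $(0,\rho]^S$ moves each level by at most $\rho\sigma$, so the ordering is preserved. It changes $X$ by at most $\rho$ in operator norm.

On this cube the conditional density is proportional to

$$\prod_{k<l}|E_k-E_l|\;e^{-Q},\qquad Q=\frac12\sum_{k<l}X_{kl}^2+\frac1{4\kappa}\sum_kX_{kk}^2.$$

We have $\partial X/\partial g_p=\pm(|i\rangle\langle i|-|j\rangle\langle j|)$. By Lemma A, the absolute values of its entries sum to at most $8m$, so $|\partial Q/\partial g_p|\le C\ell$. By (A2), the Vandermonde factors other than $|E_i-E_j|$ have total logarithmic derivative $O(\sigma\ell/b)=o(1)$. The density is thus proportional to $g_p$ times a function whose logarithm varies by $O(\ell\rho)$ in $g_p$. ∎

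Define

$$Z(s)=\sum_{p\in S}\frac{w_p}{g_p^2}1_{g_p>s},\qquad s_-=\rho R^{-1/2},\qquad s_+=\rho^{-1}R^{-1/2}.$$

By Lemma D, the conditional mean of the $p$th term is $(1+o(1))\,2w_p\rho^{-2}\log(\rho/s)$. The $\mathcal F$-measurable sum $\rho^{-2}\sum_Sw_p$ equals $\nu(I_<+o(1))$ with overwhelming probability, by Lemma C2. Also $2\log(\rho/s_\pm)=(2-\gamma/2)\ell+O(\sqrt\ell)$. By (C2), the conditional means therefore add up to $(1+o(1))q_*$, where

$$q_*=\frac{R}{2\sqrt2}\big(A\cos^2\theta+B\sin^2\theta\big).\tag{D1}$$

On the exceptional event $Z(s_-)$ is polynomially bounded, so

$$\mathbb E\,1_\Omega Z(s_-)\le(1+o(1))\,q_*.\tag{D2}$$

The terms of $Z(s_+)$ lie between $0$ and $C\ell^2R\rho^2$, whereas $q_*\ge cR\ell$. Lemma D allows us to reveal them one at a time. The multiplicative Chernoff bound then shows that, for fixed $\eta>0$,

$$Z(s_+)\ge(1-\eta)\,q_*\tag{D3}$$

with overwhelming probability. Indeed, the conditional failure probability is at most $\exp(-c\eta^2\rho^{-2}/\ell)$.

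## Appendix E: From the metric to distances

Define $q_*$ by (D1) for all $(\tau,\kappa)$. Then $q_*/2N$ is the line element (6), evaluated on the tangent vector used in (A1).

### 1. Upper bound

**Lemma E1.** *We have $\mathbb E\,1_\Omega\sqrt q\le(1+o(1))\sqrt{q_*}$. For $\tau=\kappa=0$ this is asserted only at $\theta=0$.*

*Proof.* Write

$$\sqrt q\le\Big(\sum_{g_p>s_-}\frac{w_p}{g_p^2}\Big)^{1/2}+\sum_{g_p\le s_-}\frac{\sqrt{w_p}}{g_p}.$$

By (B1), the last sum has mean $\lesssim\rho\sqrt R$ on $\Omega$, which is $o(\sqrt R)$. By Jensen's inequality, it remains to bound the mean of the sum inside the square root.

Far pairs contribute $O(R/\ell)$, by (A4). Close non-isolated pairs contribute $\lesssim N^{-\epsilon}R$, by Lemma B and the count following (A4). Close isolated pairs with $g_p>\rho$ contribute $\nu(I_>+o(1))$, by Lemma C2; here we use that the sum is polynomially bounded on the exceptional event.

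There remain the isolated pairs with $s_-<g_p\le\rho$.

- If $\tau>0$, they contribute $\lesssim R\rho$, by Lemma B with $\beta=2$.
- If $\tau=\kappa=0$ and $\theta=0$, Lemma C1 gives $w_p/g_p^2\le2+CN^{-\epsilon}/g_p^2$. They contribute $\lesssim R\rho^2+N^{-\epsilon}R$.
- If $\tau=0<\kappa$, they contribute at most $(1+o(1))q_*$, by (D2). In this case $\nu I_>=o(q_*)$.

In the first two cases $\nu I_>=(1+o(1))q_*$. ∎

### 2. Lower bound at all points simultaneously

**Lemma E2.** *Fix $\eta>0$. With probability tending to one, $q\ge(1-\eta)q_*$ for all $\sigma\in[\rho\sigma_0,\sigma_0/\rho]$, $\phi$ and $\theta$ at which the spectrum is simple. For $\tau=\kappa=0$ this holds with $B$ replaced by any fixed finite positive number.*

*Proof.* We use the regularization of Ref. [2], with $\mu=1/N$:

$$q_\mu=\sum_p\frac{w_p\,g_p^2}{(g_p^2+\mu^2)^2}\le q.$$

For $g_p\ge s_+\ge N^{-1/2}$, the regularization changes a term by a factor $1+o(1)$. At a fixed $(\sigma,\phi,\theta)$ we therefore have $q_\mu\ge(1-\eta/2)q_*$ with overwhelming probability. This follows from (D3) if $\tau=0<\kappa$, and from Lemma C2 with $k_>$ otherwise.

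Let $\mathcal A=[H,\cdot\,]/2\sigma$, which is self-adjoint for the Hilbert–Schmidt product. Then

$$q_\mu=\frac18\left\|\big[(\mathcal A+i\mu)^{-1}+(\mathcal A-i\mu)^{-1}\big]W\right\|_{\rm HS}^2.$$

By the resolvent identity, on $\Omega$ this is Lipschitz in $(\sigma,\phi,\theta)$ with constant $N^C$. The same holds for $q_*$, which is at least $1$. A union bound over a net of polynomial size completes the proof. ∎

### 3. Proof of Theorem 1

Measure all lengths in units of $D_N$.

First let $\alpha<\infty$. A shortest path on the cone either avoids the apex or consists of radial segments. Integrate Lemma E1 along it. For a radial piece with $\sigma\le\rho\sigma_0$, use (B2) instead: its mean length on $\Omega$ is

$$\lesssim D_N^{-1}\int_0^{\rho\sigma_0}\sqrt{N\sigma}\,\frac{d\sigma}\sigma\lesssim\sqrt\rho,$$

which tends to zero. Hence

$$\limsup_{N\to\infty}\ \mathbb E\,1_\Omega\,d_N/D_N\le d_\alpha.\tag{E1}$$

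For $\alpha=\infty$ only radial segments are needed, so (E1) holds there too.

For the lower bound, fix a small $c>0$ and a large $T$. Let $\alpha'=\alpha$ if $\alpha$ is finite, and let $\alpha'$ be arbitrarily large otherwise. By Lemma E2, with probability tending to one, lengths in the annulus between the radii $c$ and $T$ are at least $1-\eta$ times their values on the cone with parameter $\alpha'$. There are three kinds of paths from $P$ to $P'$.

- A path that reaches the radius $T$ is longer than $t+t'+1$.
- Any other path that enters the disc of radius $c$ has length at least $(1-\eta)(t+t'-2c)$.
- A path that stays in the annulus has length at least $(1-\eta)d_{\alpha'}$.

We have $t+t'\ge d_\alpha$, and $d_{\alpha'}=d_\alpha$ for large $\alpha'$ when $\alpha=\infty$. Letting $c,\eta\to0$ shows that $d_N/D_N\ge d_\alpha-o(1)$ in probability. A nonnegative random variable with this lower bound and the mean bound (E1) converges in probability to $d_\alpha$.

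For the circle, the same two lemmas apply directly. When $\alpha=\infty$, only the lower bound is needed. ∎

### 4. Proof of Theorem 3

By Theorem 1, the paths have rescaled length $d_\alpha+o(1)$. They therefore do not reach the radius $T$.

Suppose that $\alpha\chi<\pi$. Then $d_\alpha<t+t'$. For small $c$ and $\eta$, a path entering the disc of radius $c$ is too long.

Suppose that $\alpha\chi\ge\pi$, and choose a finite $\alpha'\le\alpha$ with $\alpha'\chi\ge\pi$. On that cone the only shortest path from $P$ to $P'$ passes through the apex. By compactness, paths confined to the annulus between $c$ and $T$ have cone length at least $t+t'+\eta_c$, for some $\eta_c>0$. Lemma E2, with $\eta$ small enough, excludes them. Since $c$ is arbitrary, $t_{\min}\to0$ in probability. ∎

## Appendix F: The flat regime

Here we prove Proposition 2. Let $\gamma>4$, and reset $\delta=(\gamma-4)/8$ and $b=N^{-2-\delta}$. With probability tending to one, conditions (a) and (b) hold with $m=1$.

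In the disc $t\le T$ we have $v\ell/b\le N^{-3\delta+o(1)}$. The proof of Lemma A and Eq. (A3) then show that $|E_k-a_k|\le bN^{-2\delta}$. They also show that, up to a phase, $|k\rangle$ is within $N^{-2\delta}$ in $\ell^1$ of the $k$th coordinate vector.

Let $e$ be a Cartesian unit vector. The triangle inequality in (3) gives, uniformly in $e$ and in the disc,

$$\left|\sqrt{G(e,e)}-\sqrt{G(0)(e,e)}\right|\le C\ell N^{-1-2\delta}\Big(\sum_{i<j}(a_i-a_j)^{-2}\Big)^{1/2}.$$

The sum is $O(N^4)$ in probability. Indeed, all differences exceed $\lambda N^{-2}$ with probability $1-O(\lambda)$, and the sum restricted to such differences has mean $O(N^4/\lambda)$. The right-hand side is therefore $o(N)$ in probability.

On the other hand, the mean and variance computed in Appendix A show that the two smallest differences $|a_i-a_j|$ are $O(N^{-2})$ in probability. The real parts of the corresponding entries of $X^x$ and $X^y$ form a standard Gaussian $2\times2$ matrix, independent of $\Lambda_0$. Keeping only these two pairs in (3), we find that $N^{-1}\min_e\sqrt{G(0)(e,e)}$ is bounded away from zero in probability. This proves the proposition. ∎
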